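# A Short Proof of the Regret Bound for Successive Elimination with Expert Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed bandit in which the learner knows how often each arm is chosen by an optimal expert who sees a hidden context. Balazadeh et al. (2024) bound the Bayesian regret of successive elimination when arms are sampled with these frequencies $p$. We give a short proof of their theorem from one inequality: while an arm survives, its gap times the geometric mean of its pull count and the optimal arm's pull count is $\widetilde O(\sqrt T)$. This gives regret $\widetilde O\big(\sqrt T\sum_{a\ne b}\sqrt{p(a)p(b)}\big)$, which improves the original bound term by term. The original analysis treats pull counts as exactly proportional. We allow for rounding, and show that some condition of this kind is necessary. We also give a short derivation of the same paper's maximum-entropy prior.

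## 1 Introduction

Expert demonstrations can reduce exploration even when the expert acted on information that the learner never sees. For example, a record of prescriptions may omit the diagnoses, yet it still shows how often each treatment is the right one. Balazadeh et al. [1] quantify this benefit for bandits. They run successive elimination with arms sampled in proportion to the expert's action distribution $p$. Their Theorem 2 states that, with probability at least $1-\delta$,

$$
\mathrm{Reg}\lesssim\sqrt{T\log(TK/\delta)}\sum_{a\ne b}\sqrt{\frac{p(a)}{p(a)+p(b)}\Big(1-\frac{p(a)}{p(a)+p(b)}\Big)}\,\Big[\sqrt{p(a)}+\sqrt{p(b)}\Big].\tag{1}
$$

Their proof compares pull counts with the time at which an arm is eliminated. That comparison depends on the fate of all the other arms, so it uses two opposite worst cases: no other arm has been eliminated, or all but two have. The resulting upper and lower bounds are then substituted in turn into the regret of each arm.

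Our proof avoids this comparison. Suppose an arm $a$ with gap $\Delta$ has been pulled $x$ times, and the optimal arm $b$ has been pulled $y$ times. If their confidence intervals overlap, then $\Delta\sqrt{xy}\le2\sqrt{LT}$, where $L$ is a logarithmic factor. When $x/y=p(a)/p(b)$, the pair therefore contributes

$$
p(b)\cdot x\Delta=\sqrt{p(a)p(b)}\cdot\Delta\sqrt{xy}\le2\sqrt{LT\,p(a)p(b)}
$$

to the Bayesian regret. The full proof adds only rounding and a union bound.

**Contributions.** We prove (1) with each summand replaced by the smaller quantity $\sqrt{p(a)p(b)}$ (Theorem 1). The proof uses no outside result except Hoeffding's inequality. It needs neither of the two counting bounds in [1], nor their reduction to probabilities divisible by a common step size. Three further results are not needed for that proof. We remove the extra factor of $K$ that (1) incurs for uninformative experts, determine the cost of ordering the pulls arbitrarily, and shorten the proof of Proposition 1 in [1].

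## 2 Related Work

Closest to our work is [1], which contains the only earlier proof of (1) that we know. We keep its outer structure, which bounds each arm's regret when the confidence intervals are valid and then averages over the optimal arm. Successive elimination is due to Even-Dar et al. [2]. Inspecting the intervals at an arm's last pull is the textbook analysis for equal sampling rates [3, Chapter 1]. Our change is to treat unequal rates through the geometric mean of the two counts.

Other algorithms also have guarantees that favour likely arms. Lattimore [4] characterizes, up to constants, the achievable worst-case regrets relative to each arm. With suitable parameters, his Unbalanced MOSS attains the rate of Theorem 1 in expectation without the logarithm. Russo and Van Roy [5] bound the regret of Thompson sampling through the entropy of the optimal action, and Hao et al. [6] analyze Thompson sampling informed by demonstrations. These results do not cover the elimination algorithm in (1), and we do not use them.

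## 3 Problem Setup

**Bandits with an Unobserved Context.** A context $c\sim\mu^\star$ is drawn once and hidden from the learner. Given $c$, each of $K\ge2$ arms yields i.i.d. rewards with mean $V_c(a)$. As in the proof in [1], the average $\overline V$ of $j$ rewards from arm $a$ is taken to satisfy Hoeffding's inequality [7],

$$
\mathbb P\big(|\overline V-V_c(a)|\ge\varepsilon\big)\le2e^{-2j\varepsilon^2}.\tag{2}
$$

This holds for rewards in $[0,1]$, and more generally for sub-Gaussian noise with variance proxy $1/4$. If $a_c$ is an optimal arm and the learner pulls $a_1,\dots,a_T$, the Bayesian regret is

$$
\mathrm{Reg}:=\mathbb E_{c\sim\mu^\star}\Big[\sum_{t=1}^T\big(V_c(a_c)-V_c(a_t)\big)\Big].
$$

**Remark.** After averaging over $c$, the regret still depends on the reward noise. Our high-probability bounds hold for every jointly measurable way of placing the rewards of different contexts on one probability space. They also hold in expectation over the noise.

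**Expert Demonstrations.** An optimal expert sees $c$ and pulls $a_c$, so its action distribution is $p(a)=\mu^\star(a_c=a)$. Any random tie-breaking by the expert is counted as part of $c$. Arms with $p(a)=0$ are never pulled, and all sums below run over the support of $p$. We write $p_{\min}$ for the least positive value of $p$, and set

$$
w(a):=\Big\lceil\frac{p(a)}{p_{\min}}\Big\rceil,\qquad L:=\log\frac{4T^4K}{\delta}>1,\qquad S(p):=\sum_{a\ne b}\sqrt{p(a)p(b)},
$$

where $\delta\in(0,1)$ and the sum is over ordered pairs.

## 4 Learning in Bandits

We analyze Algorithm 2 of [1], restated below. Here $n(a)$ is the current number of pulls of $a$, and $\overline V(a)$ is their average reward.

> **Algorithm 1: Successive Elimination with Expert Sampling [1]**
>
> Start with all arms in the support of $p$ active. For $t=1,\dots,T$:
>
> 1. Pull an active arm, using relative frequencies $w$, and update $n$ and $\overline V$.
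> 2. Set $\mathrm{UCB}_a,\mathrm{LCB}_a=\overline V(a)\pm\sqrt{L/(2n(a))}$, or $\pm\infty$ if $n(a)=0$.
> 3. Deactivate each arm $a$ with $\mathrm{UCB}_a\le\mathrm{LCB}_{a'}$ for some $a'$.

**Relative Frequencies.** The sampling in [1] is deterministic and runs in batches with $w(a)$ pulls of each active arm. The order within a batch is left open, and the proof treats the counts as exactly proportional. Indeed, its bound $n(a)\ge p(a)t$ for all active arms forces equality at the first elimination. We require proportionality only up to one pull.

**Assumption 1 (Proportional Sampling).** Whenever step 1 selects $a$ while $b$ is active, the counts before the pull satisfy $n(a)/w(a)\le(n(b)+1)/w(b)$.

For example, one can always pull an active arm minimizing $n(a)/w(a)$, as in stride scheduling [8]. This rule runs in the batches just described, since no arm exceeds $k\,w(a)$ pulls until every active arm $b$ has had $k\,w(b)$.

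**Theorem 1.** *Suppose that (i) the mean rewards lie in $[0,1]$, (ii) $T\ge1/p_{\min}$, (iii) $p$ is the action distribution of an optimal expert, and (iv) the learner runs Algorithm 1 with proportional sampling. Then, with probability at least $1-\delta$ and also in expectation,*

$$
\mathrm{Reg}\le7\sqrt{LT}\,S(p).
$$

*In particular, (1) holds.*

The proof is in Appendix A.2. The bound depends on the expert only through an entropy, since $S(p)=e^{H_{1/2}(p)}-1$, where $H_{1/2}(p)=2\log\sum_a\sqrt{p(a)}$ is the Rényi entropy of order $1/2$. It vanishes when the expert always pulls the same arm. For uniform $p$, we have $S(p)=K-1$, whereas the sum in (1) is $(K-1)\sqrt K$. A variation of the proof gives the usual rate of successive elimination for every $p$.

**Proposition 2 (Worst-Case Rate).** *In Theorem 1, $S(p)$ can be replaced by $\sqrt K$.*

### 4.1 Batches in Arbitrary Order

Without Assumption 1, the same proof gives one extra term, and this term cannot be dropped.

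**Proposition 3 (Arbitrary Order).** *Assume (i)–(iii), and let Algorithm 1 order the pulls within each batch arbitrarily.*

*(a) With probability at least $1-\delta$ and also in expectation, $\mathrm{Reg}\le\big(4\sqrt{LT}+1/p_{\min}\big)S(p)$. Hence (1) holds for every order once $T\ge1/p_{\min}^2$.*

*(b) For every odd $T\ge3$, there are a three-armed instance satisfying (i)–(iii) and an order for which $\mathrm{Reg}\ge(T-1)/4$ surely.*

Propositions 2 and 3 are proved in Appendix A.3. By part (b), the bound (1) is false on the full range $T\ge1/p_{\min}$ if arbitrary orders are allowed. The relative frequencies must therefore be maintained within batches, as the proof in [1] presumes.

## 5 The Max-Entropy Expert Prior

For general decision problems, [1] learns a prior from $N$ demonstrations with bounded likelihoods $m_1(c),\dots,m_N(c)\ge0$. Given a reference prior $\mu_0$, their problem can be written as

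$$
\min_\mu\ \mathrm{D_{KL}}(\mu\,\|\,\mu_0)\quad\text{s.t.}\quad G(\mu):=-\frac1N\sum_{i=1}^N\log\mathbb E_\mu[m_i]\le\kappa,\tag{3}
$$

where $\kappa$ is a constant. As in [1], we assume strict feasibility: some $\mu$ of finite divergence has $G(\mu)<\kappa$. We also keep their first step, the Lagrange duality theorem for strictly feasible convex programs [9, Section 8.6]. It says that the dual optimum is attained, and that for an optimal multiplier $\lambda^\star\ge0$ the value of (3) is

$$
\inf_\mu J(\mu)-\lambda^\star\kappa,\qquad\text{where } J(\mu):=\mathrm{D_{KL}}(\mu\,\|\,\mu_0)+\lambda^\star G(\mu).\tag{4}
$$

If $\lambda^\star=0$, this value is zero and the solution is $\mu_0$. Otherwise, for $\alpha\in(0,\infty)^N$, define

$$
Z(\alpha):=\mathbb E_{\mu_0}\big[e^{\mathbf m^\top\alpha}\big],\qquad\frac{\mathrm d\mu_\alpha}{\mathrm d\mu_0}:=\frac{e^{\mathbf m^\top\alpha}}{Z(\alpha)},\qquad D(\alpha):=-\log Z(\alpha)+\frac{\lambda^\star}N\sum_{i=1}^N\log\frac{N\alpha_i}{\lambda^\star}.
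$$

**Proposition 4 (Max-Entropy Expert Prior).** *The function $D$ has a unique maximizer $\alpha^\star$, and $\mu_{\alpha^\star}$ is the unique solution of (3). For every sequence with $D(\alpha_n)\to\sup D$, the densities of $\mu_{\alpha_n}$ converge uniformly to that of $\mu_{\alpha^\star}$.*

This contains Proposition 1 of [1], which is proved there by extending the Fenchel duality argument of Dudík et al. [10] to $L^1$. In Appendix A.4, we instead observe that the supremum is attained and substitute its first-order condition into a standard identity for Gibbs distributions, one that [1] also uses.

## 6 Conclusion

The regret bound for elimination with expert sampling follows from a single inequality between two pull counts. This route shortens the analysis and sharpens its dependence on the expert. As in [1], the theorem is limited to optimal experts whose action distribution is known exactly. Noisy experts and estimated frequencies are natural next cases.

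## A Proofs

### A.1 Notation

For a fixed context $c$, write $b=a_c$. For an arm $a\ne b$ that is pulled at least once, let $\Delta=V_c(b)-V_c(a)\in[0,1]$ and $r=w(a)/w(b)$. Let $x$ and $y$ be the counts of $a$ and $b$ just before the last pull of $a$, so that $a$ incurs regret $(x+1)\Delta$. Since $u\le\lceil u\rceil\le2u$ for $u\ge1$, we have $r\le2p(a)/p(b)$.

If $p$ is supported on one arm, the regret is zero. We exclude this case, so $S(p)\ge p_{\min}\ge1/T$.

### A.2 Regret Bound for Expert Sampling

**Theorem 1.** *Under (i)–(iv), $\mathrm{Reg}\le7\sqrt{LT}\,S(p)$ with probability at least $1-\delta$ and also in expectation. In particular, (1) holds.*

*Proof.* Draw $T$ rewards for each arm in advance. Call $c$ *good* if, for every arm and every $j\le T$, the average of its first $j$ rewards is at distance less than $\sqrt{L/(2j)}$ from its mean. In a good context $b$ is never deactivated, because $\mathrm{UCB}_b>V_c(b)\ge V_c(a')>\mathrm{LCB}_{a'}$ for all $a'$.

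Fix a good context and a pulled arm $a\ne b$. If $xy>0$, then $a$ survived the comparison with $b$ just before its last pull, so

$$
\Delta\le\sqrt{2L/x}+\sqrt{2L/y}.\tag{5}
$$

Multiplying by $\sqrt{xy}$ and using $x+y\le T$ gives

$$
\Delta\sqrt{xy}\le\sqrt{2L}\,\big(\sqrt x+\sqrt y\big)\le2\sqrt{LT},\tag{6}
$$

which also holds when $xy=0$. By Assumption 1, $x-r\le\min(x,ry)\le\sqrt{rxy}$. Hence

$$
(x+1)\Delta\le2\sqrt{rLT}+r+1\le4\sqrt{rLT}.\tag{7}
$$

The last step uses $1/T\le r\le T$, which holds because (ii) puts all weights in $[1,T]$.

Now sum (7) over $a$ and average over $c$. By (iii), $a_c=b$ with probability $p(b)$, and $p(b)\sqrt r\le\sqrt{2p(a)p(b)}$. Writing $F$ for the $\mu^\star$-measure of the contexts that are not good, we get

$$
\mathrm{Reg}\le4\sqrt{2LT}\,S(p)+TF.
$$

By (2) and a union bound, $\mathbb E[TF]\le T\cdot2KTe^{-L}\le\delta/T$. Thus $TF\le1/T\le S(p)$ holds in expectation and, by Markov's inequality, with probability at least $1-\delta$. Since $4\sqrt2+1<7$, the bound follows.

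Finally, $L\le4\log(TK/\delta)$, and the summand in (1) equals

$$
\sqrt{p(a)p(b)}\cdot\frac{\sqrt{p(a)}+\sqrt{p(b)}}{p(a)+p(b)}\ \ge\ \sqrt{p(a)p(b)}.\qquad\blacksquare
$$

### A.3 Worst-Case Rate and Arbitrary Order

The survival of $b$, inequalities (5) and (6), and the bound on $TF$ do not depend on the sampling order. In both upper bounds below, it therefore suffices to treat good contexts and add $1/T$.

*Proof of Proposition 2.* Let $n=x+1$ and $z=\min(x,ry)$. If $z>0$, then (5) gives

$$
z\Delta\le\sqrt{2Lz}\,(1+\sqrt r)\le2\sqrt{Ln(1+r)},
$$

and this is trivial if $z=0$. By Assumption 1, $n-z\le\min(n,1+r)\le\sqrt{n(1+r)}$. Hence $n\Delta\le3\sqrt{Ln(1+r)}$.

Over the pulled arms $a\ne b$, the values $n$ sum to at most $T$, and the values $1+r$ sum to at most $K+2/p(b)$. By Cauchy–Schwarz, the regret in a good context is at most $3\sqrt{LT(K+2/p(b))}$. Since $\mathbb E_c[1/p(a_c)]\le K$, Jensen's inequality bounds the average by $3\sqrt{3KLT}$. The claim follows from $3\sqrt3+1<7$. $\blacksquare$

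*Proof of Proposition 3.* (a) Suppose the last pull of $a$ falls in batch $k+1$. Then $x+1\le(k+1)w(a)$ and $y\ge k\,w(b)$, so $x+1-w(a)\le\min(x,ry)\le\sqrt{rxy}$. By (6),

$$
(x+1)\Delta\le2\sqrt{rLT}+w(a).
$$

Moreover, $p(b)w(a)\le2p(a)p(b)/p_{\min}\le\sqrt{p(a)p(b)}/p_{\min}$, because $p(a)p(b)\le1/4$. Summing and averaging as in Theorem 1 proves the claim, since $2\sqrt2+1<4$.

(b) Write $T=2k+1$ and take $p=(k,k,1)/T$, so that $p_{\min}=1/T$ and $w=(k,k,1)$. Draw $c\in\{1,2,3\}$ from $p$. Arm $c$ always pays one, and the other arms always pay zero. Begin the batch with all $k$ pulls of arm 1. Nothing is deactivated during these pulls, since the other arms have infinite intervals. Arm 1 has gap one with probability $(k+1)/T>1/2$, so $\mathrm{Reg}\ge k/2=(T-1)/4$. $\blacksquare$

### A.4 Max-Entropy Prior

*Proof of Proposition 4.* Strict feasibility gives $\mathbb E_{\mu_0}[m_i]>0$ for every $i$, and Jensen's inequality gives $\log Z(\alpha)\ge\sum_i\alpha_i\mathbb E_{\mu_0}[m_i]$. Hence $D(\alpha)\to-\infty$ when any coordinate tends to $0$ or $\infty$, uniformly in the others. The function $D$ is also smooth and strictly concave, since $\log Z$ is convex. It therefore has a unique maximizer $\alpha^\star$, and every maximizing sequence converges to it. The densities converge uniformly because $\mathbf m$ is bounded.

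Write $\bar\mu=\mu_{\alpha^\star}$. The equation $\nabla D(\alpha^\star)=0$ reads $\alpha_i^\star\,\mathbb E_{\bar\mu}[m_i]=\lambda^\star/N$. For any $\nu$ with $J(\nu)<\infty$, the definition of $\bar\mu$ gives

$$
\mathrm{D_{KL}}(\nu\,\|\,\mu_0)=\mathrm{D_{KL}}(\nu\,\|\,\bar\mu)+\mathbb E_\nu[\mathbf m]^\top\alpha^\star-\log Z(\alpha^\star).
$$

Subtracting the case $\nu=\bar\mu$ and setting $u_i=\mathbb E_\nu[m_i]/\mathbb E_{\bar\mu}[m_i]$, we obtain

$$
J(\nu)-J(\bar\mu)=\mathrm{D_{KL}}(\nu\,\|\,\bar\mu)+\frac{\lambda^\star}N\sum_{i=1}^N\big(u_i-1-\log u_i\big).\tag{8}
$$

Every term on the right is nonnegative, so $\bar\mu$ is the unique minimizer of $J$.

By (4), any solution of (3) minimizes $J$, and so equals $\bar\mu$. To see that $\bar\mu$ is a solution, take feasible $\nu_k$ whose objectives approach the value of (3). Then (4) gives $J(\nu_k)\to J(\bar\mu)$, and (8) forces $u_i\to1$ for all $i$. Thus $G(\nu_k)\to G(\bar\mu)$, and consequently $\mathrm{D_{KL}}(\nu_k\,\|\,\mu_0)\to\mathrm{D_{KL}}(\bar\mu\,\|\,\mu_0)$. Hence $\bar\mu$ is feasible and optimal. $\blacksquare$
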